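\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rd}{\,\mathrm d}

\begin{document}

\title{Projective Cross-Validation and Last Passage Percolation in Reduced Rank Vector Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective cross-validation (PCV) chooses the number of features in a reduced rank vector generalized linear model. It extracts the features once, from all the data, and cross-validates only the fit on them. This paper studies the limits of the method in large samples. With $p$ predictors and $m$ Gaussian responses, five-fold PCV is consistent when $p/m<1/4$, keeps a positive fraction of the noise directions when $p/m>1/4$, and performs no reduction when $p/m>25/4$. This theory does not extend to the non-Gaussian models for which PCV was designed. We construct Poisson and logistic models of rank one whose likelihood ratio statistics tend to last passage percolation times, in place of sums of Wishart eigenvalues. In these models PCV fails strictly earlier, and the sharp Gaussian rank penalty fails too. In the far tail the example is least favorable among all designs and families. A bound through the degree of the determinantal variety shows that a correction of $9p$ per feature always suffices.
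\end{abstract}

\section{Background}

A reduced rank model turns many predictors into a few features that serve several responses at once. Given $n$ observations on $p$ predictors and $m$ responses, She (2013) extracts such features from a vector generalized linear model (GLM) by solving one of
\begin{align}
&\min_B\ \mathrm{deviance}(B)+\lambda^2\rank(B^\circ),\label{pen}\\
&\min_B\ \mathrm{deviance}(B)\quad\text{s.t. }\rank(B^\circ)\le r,\label{con}
\end{align}
where $B^\circ\in\R^{p\times m}$ is the coefficient matrix without its row of intercepts. The features are the projections of the predictors on the column space of $\hat B^\circ$.

To choose their number, the same paper introduces \emph{projective cross-validation} (PCV). The nonconvex problem is solved on the whole sample only, and an ordinary GLM on the resulting features is cross-validated. This saves computation, and all folds assess the same model. However, the held-out responses have already helped to choose the features. She recommends an added BIC term when $p$ is large, and does not analyze the selected rank.

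The later theory is Gaussian. With unit noise variance, Bunea, She and Wegkamp (2011) showed that \eqref{pen} recovers the rank of a strong signal once $\lambda^2$ exceeds $(\sqrt q+\sqrt m)^2$ by a fixed factor, where $q$ is the rank of the design. This number is the edge of the Wishart spectrum. She and Tran (2019) studied cross-validation of selection and projection patterns in the linear model. They found that its implicit penalty is not rate-optimal, and proposed a calibration of the optimal order. To our knowledge, the point at which PCV breaks down has not been located, and nothing has been proved about its selected rank outside the linear model.

One might expect the Gaussian answer to hold for every GLM in large samples, since the likelihood is then locally Gaussian. This paper finds the Gaussian answer and shows that the expectation is false. Table \ref{tab} summarizes the outcome for five folds, the choice made in She (2013).

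\begin{table}[ht]
\centering
\caption{\small Five-fold PCV in large samples, with $p/m\to\gamma$.}\label{tab}
\small
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{No correction}&\multicolumn{2}{c}{Correction $\alpha p$ per feature}\\
&consistent&fails&consistent for all $\gamma$&fails for some $\gamma$\\
\hline
Gaussian&$\gamma<1/4$&$\gamma>1/4$&$\alpha>9/5$&$\alpha<9/5$\\
Worst vector GLM&$\gamma\le1/25$&$\gamma\ge0.183$&$\alpha\ge9$&$\alpha<9/4$\\
\hline
\end{tabular}
\end{table}

Section 2 derives the limit of the PCV criterion and the Gaussian thresholds. Section 3 contains the main example and the lower bound that follows from it. Section 4 bounds how bad any example can be, and Section 5 concludes. The proofs are collected in the appendices.

\section{Projective Cross-Validation for Vector GLMs}

\subsection{The limiting criterion}

Let the responses $y_{ik}$ be independent, with densities $\exp\{y\theta_{ik}-b(\theta_{ik})\}$ relative to a fixed measure. Throughout, $b$ is finite on $\R$ and $b''>0$, as in the Gaussian, logistic and Poisson models. Let $\theta_{ik}=x_i^T\beta_k^*$ with $x_i=(1,x_i^{\circ T})^T$. Write $B^*=[\beta_1^*,\dots,\beta_m^*]$ and
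\[
r^*=\rank(B^{*\circ}),\qquad p'=p-r^*,\qquad m'=m-r^*.
\]
The sample is divided into a fixed number $K\ge2$ of equal folds. We make one assumption on the design.

\medskip\noindent
(D) The $x_i$ are nonrandom and bounded. As $n\to\infty$, their empirical distribution in each fold converges weakly to the same law $P$, and $\int xx^T\rd P$ is nonsingular.
\medskip

A bounded i.i.d.\ design with nonsingular covariance satisfies (D) almost surely.

\begin{definition}[PCV]
Let $\hat B_r$ be a global solution of \eqref{con} on the whole sample, and let $\hat U_r$ be the column space of $\hat B_r^\circ$. For each fold, maximize the likelihood of the other folds, with free intercepts and slopes in $\hat U_r$. Let $\CV(r)$ be the sum of the $K$ held-out deviances, or $\infty$ if one of the fits does not exist. Given a correction $\tau\ge0$ per feature, PCV selects
\[
\hat r\in\arg\min_{0\le r\le p\wedge m}\{\CV(r)+\tau r\}.
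\]
\end{definition}

We use global solutions and no ridge term, so that a failure is due to the tuning rule and not to the optimizer.

Let $\mathcal I_k=\int b''(x^T\beta_k^*)xx^T\rd P$, and let $G$ have independent columns with laws $N(0,\mathcal I_k^{-1})$. Let the columns of $L$ and $R$ be bases of the left and right null spaces of $B^{*\circ}$. The $p'\times m'$ Gaussian matrix $N=L^TG^\circ R$ has a nonsingular covariance $\Omega$. With $\|M\|_\Omega^2=\mathrm{vec}(M)^T\Omega^{-1}\mathrm{vec}(M)$, define
\begin{equation}\label{Lam}
\Lambda_s=\|N\|_\Omega^2-\min_{\rank(M)\le s}\|N-M\|_\Omega^2,\qquad 0\le s\le p'\wedge m'.
\end{equation}
These variables do not depend on the choice of the bases. Finally, put
\[
c_K=\frac{2K-1}{K-1}.
\]

\begin{theorem}\label{limit}
Fix $p$, $m$ and $B^*$, assume (D), and let $n\to\infty$. For $r<r^*$, $\CV(r)-\CV(r^*)\to\infty$ in probability. Jointly in $s\ge0$,
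\[
\CV(r^*+s)-\CV(r^*)\ \Rightarrow\ c_K\xi_s-\Lambda_s,
\]
where, conditionally on $N$, the variable $(K-1)\xi_s$ is $\chi^2$ with $(K-1)ms$ degrees of freedom. The drop in training deviance from rank $r^*$ to rank $r^*+s$ converges jointly to $\Lambda_s$.
\end{theorem}
The proof is in Appendix \ref{Alimit}.

\paragraph{Remarks.}
(i) PCV charges about $c_Km$ for a feature, however many predictors were searched to find it. (ii) The proof also shows that the loss $n\sum_k(\hat\beta_k-\beta_k^*)^T\mathcal I_k(\hat\beta_k-\beta_k^*)$ at rank $r^*+s$ exceeds the loss at rank $r^*$ by $\Lambda_s$ in the limit. (iii) The factor $c_K$ is known for fixed candidate models (Zhang 1993). Likelihood ratio limits given by distances to cones go back to Chernoff (1954); see Drton (2009) for singular models and Cragg and Donald (1997) for the minimum in \eqref{Lam}.

\medskip
Except in Theorems \ref{highdim}, \ref{lpp} and \ref{tail}, our asymptotic statements now concern sequences of models with
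\begin{equation}\label{regime}
m\to\infty,\qquad p/m\to\gamma\in(0,\infty),\qquad \tau/m\to t\in[0,\infty).
\end{equation}
An event holds \emph{with high probability} if $\lim_{m}\liminf_{n}$ of its probability is one. PCV is \emph{consistent} if $\hat r=r^*$ with high probability.

\subsection{Homogeneous information}

Call a model \emph{homogeneous} if the $\mathcal I_k$ are scalar multiples of one matrix. This includes every Gaussian model, and every GLM with $r^*=0$. Let $\mu_\gamma$ be the Marchenko--Pastur limit law of the nonzero eigenvalues of $ZZ^T/m$, where $Z$ is a $p\times m$ standard Gaussian matrix. Its support is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

\begin{theorem}\label{homog}
Consider homogeneous models with $r^*$ fixed.
\begin{enumerate}
\item If $(1+\sqrt\gamma)^2<c_K+t$, then PCV is consistent.
\item For each $\epsilon>0$, $\hat r/(p\wedge m)$ is within $\epsilon$ of $\mu_\gamma((c_K+t,\infty))$ with high probability. This fraction is positive if $(1+\sqrt\gamma)^2>c_K+t$.
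\item If $(1-\sqrt\gamma)^2>c_K+t$, then $\hat r=p\wedge m$ with high probability.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{Ahomog}.

Without a correction the two thresholds are $\gamma=(\sqrt{c_K}\mp1)^2$, which are $1/4$ and $25/4$ for $K=5$. Beyond the first, Remark (ii) shows that the loss has order $pm$, as if no rank constraint had been imposed. The loss at the true rank has order $p+m$. A correction $\tau=\alpha p$ satisfies the first condition for every $\gamma$ exactly when $(\alpha-1)(c_K-1)>1$, that is, when $\alpha>2-1/K$.

In the linear model the first transition does not need a large sample.

\begin{theorem}\label{highdim}
Let $Y=XB^*+E$, with no intercept. Let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $E$ be an independent standard Gaussian matrix. Restrict PCV to $r\le\bar r$, with $\bar r>r^*$ both fixed. Suppose that $q=n\wedge p\to\infty$, $m\to\infty$, and
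\[
\frac{(\sqrt q+\sqrt m)^2}{c_Km+\tau}\to\varrho\in[0,\infty].
\]
If $r^*\ge1$, suppose also that $\sigma_{r^*}^2(XB^*)/(q+m+\tau)\to\infty$ in probability. Then $\PP(\hat r=r^*)\to1$ if $\varrho<1$, and $\PP(\hat r=\bar r)\to1$ if $\varrho>1$.
\end{theorem}
The proof is in Appendix \ref{Ahigh}. The theorem allows $p>n$. It also covers a BIC term $\tau=m\log n$, which counts the $m$ coefficients refitted for each feature. That term only postpones the failure to $q\approx m\log n$.

\section{A Lower Bound from Last Passage Percolation}

Once a non-Gaussian model contains one true feature, its responses weight the observations differently. The covariance $\Omega$ need not be a Kronecker product, and \eqref{Lam} is no longer an eigenvalue problem. A standard model for two-way tables shows how much can change.

\begin{example}[\textbf{Strong Uniform Association}]\label{ex}
Let $p,m\ge2$. Divide each fold equally among groups $j=1,\dots,p+1$, and use the indicators of groups $2,\dots,p+1$ as predictors. Let the responses be Poisson or logistic, with natural parameter
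\[
\theta_{jk}=-\omega jk,\qquad \omega>0,
\]
for response $k$ in group $j$. The intercepts are $-\omega k$ and the slopes are $-\omega(j-1)k$, so $r^*=1$. The Poisson version is a uniform association model (Goodman 1979).
\end{example}

A \emph{staircase} in a $p'\times m'$ array is the set of cells of a path from the top right cell to the bottom left cell, moving one step down or left at a time. For independent standard normal $Z_{jk}$, define the last passage times
\[
\Gamma_s=\Gamma_s(p',m')=\max_{\text{staircases }\pi_1,\dots,\pi_s}\ \sum_{(j,k)\in\pi_1\cup\dots\cup\pi_s}Z_{jk}^2 .
\]

\begin{theorem}\label{lpp}
In Example \ref{ex}, fix $p$ and $m$ and let $\omega\to\infty$. Then $(\Lambda_s)_s\Rightarrow(\Gamma_s)_s$.
\end{theorem}
The proof is in Appendix \ref{Alpp}.

Thus a spurious feature does not follow a singular vector of the residuals. It fits the residuals exactly along one staircase and ignores the rest. The next theorem shows that this is the more effective way to fit noise. Let
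\[
g(\gamma)=\lim\frac{\E\,\Gamma_1(p',m')}{m'}\qquad\text{as } m'\to\infty,\ p'/m'\to\gamma .
\]
The limit exists and is finite (Martin 2004).

\begin{theorem}\label{lower}
For every $\gamma>0$,
\begin{equation}\label{gbound}
g(\gamma)\ \ge\ (1+\sqrt\gamma)^2+\tfrac12\sqrt\gamma .
\end{equation}
In Example \ref{ex}, let $\omega=\omega(m)$ grow sufficiently fast. If $g(\gamma)<c_K+t$, then PCV is consistent. If $g(\gamma)>c_K+t$, there is a $\delta>0$ such that $\hat r\ge\delta m$ with high probability.
\end{theorem}
The proof is in Appendix \ref{Alower}.

For $K=5$ and $t=0$, failure follows from $\sqrt\gamma>(3\sqrt5-5)/4$, and hence from $\gamma\ge0.183$. At $p/m=1/5$, for instance, PCV finds the one true feature in a Gaussian model, but reports order $m$ features in the example. By \eqref{gbound}, a correction $\alpha p$ that works for all $\gamma$ must have
\[
\alpha\ge1+\frac{25}{16}\cdot\frac{K-1}{K}.
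\]

\paragraph*{The rank penalty}
The last assertion of Theorem \ref{limit} lets the same proofs apply to the global solution of \eqref{pen}, with $\lim\lambda^2/m$ in place of $c_K+t$. So the sharp Gaussian penalty does not carry over to GLMs. For $p=m$, the choice $\lambda^2=(1+\epsilon)(\sqrt p+\sqrt m)^2$ selects order $m$ spurious features in Example \ref{ex} whenever $\epsilon<1/8$.

\paragraph*{Sample size}
The logistic example has very rare events and needs a very large sample. In the Poisson example, large counts serve equally well. Summing the $\ell$ observations of a group within a fold only raises the intercepts by $\log\ell$, and leaves all differences of $\CV$ unchanged. The conclusions therefore hold with $n=K(p+1)$ when the intercepts are large enough.

\paragraph*{Some related works}
Haberman (1981) obtained the largest Wishart root as the limit for testing independence against a rank one association, which is a homogeneous case. Spectral thresholds for dimension selection in principal component analysis appear in Bai, Choi and Fujikoshi (2018) and Chandak and Yun (2026). The algebra behind Theorem \ref{lpp} is the degeneration of determinantal varieties to unions of coordinate spaces, due to Sturmfels (1990) and Herzog and Trung (1992). Here the Fisher information of a GLM carries out that degeneration. Johansson (2000) proved that the last passage time with \emph{exponential} weights has the law of the largest eigenvalue of a complex Wishart matrix. Exponential weights would thus give no gap in \eqref{gbound}. The gap arises because $\chi_1^2$ weights are more variable, a type of comparison used by van den Berg and Kesten (1993).

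\section{Upper Bounds for All Designs and Families}

Since the information matrices can be arbitrarily unlike each other, one may ask whether any correction depending only on $p$ and $m$ is safe. The answer is yes, and no logarithmic factor is needed. Define
\[
\bar g(\gamma)=\inf_{0<u<1/2}\frac{(1+\gamma)\log(1+\gamma)-\gamma\log\gamma-(\gamma+\frac12)\log(1-2u)}{u}.
\]

\begin{theorem}\label{upper}
For every nonsingular $\Omega$, every $s\ge1$ and $0<u<1/2$,
\begin{equation}\label{mgf}
\E e^{u\Lambda_s}\le\left\{\binom{p+m}{p}(1-2u)^{-p-m/2}\right\}^s.
\end{equation}
Consequently PCV is consistent in every sequence of models with $\bar g(\gamma)<c_K+t$. This condition holds for all $\gamma$ if $\tau=11p$, and for all $\gamma$ if $K\le5$ and $\tau=9p$. It also holds if $K\le5$, $\tau=0$ and $\gamma\le1/25$.
\end{theorem}
The proof is in Appendix \ref{Aupper}.

For heavy corrections, the chance of preferring one spurious feature is governed by the far tail of $\Lambda_1$. There the worst case can be identified exactly.

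\begin{theorem}\label{tail}
In every model with $p',m'\ge1$, the limit
\[
v=\lim_{x\to\infty}\frac{\PP(\Lambda_1>x)}{\PP(\chi^2_{p'+m'-1}>x)}
\]
exists, and $v\le\binom{p'+m'-2}{p'-1}$. In Example \ref{ex}, $v$ tends to this bound as $\omega\to\infty$.
\end{theorem}
The proof is in Appendix \ref{Atail}.

Conditioning on $\xi_1$ shows that the limiting probability that PCV prefers rank $r^*+1$ to rank $r^*$ is asymptotic to $v\,\PP(\chi^2_{p'+m'-1}>\tau+c_K\xi_1)$ as $\tau\to\infty$, with the two variables independent. In a homogeneous model,
\[
v=\frac{\sqrt\pi\,\Gamma((p'+m'-1)/2)}{\Gamma(p'/2)\,\Gamma(m'/2)},
\]
where $\Gamma(\cdot)$ is the gamma function (Kuriki and Takemura 2001). For $p'=m'=10$ this is about $367$, whereas the supremum over GLMs is $48620$.

\section{Conclusion}

PCV pays for the coefficients that it refits, but not for the search that produced the features. Without a correction it is guaranteed to work only when there are several times more responses than predictors. The price of the search is a Wishart eigenvalue in the Gaussian model. In Poisson and logistic models it can be a strictly larger last passage time, yet it exceeds the Gaussian price by at most a constant factor.

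We have not determined the worst-case threshold over all GLMs; for five folds it lies between $1/25$ and $0.183$. Our non-Gaussian results also let the information grow before the dimensions do, and they concern global likelihood maximizers. Logistic models with $p$ comparable to $n$ remain open.

\appendix

\section{Proof of Theorem \ref{limit}}\label{Alimit}

Give $\R^{(p+1)\times m}$ the inner product $\langle A,A'\rangle=\sum_ka_k^T\mathcal I_ka_k'$, for which $G$ is standard Gaussian. Let $D_l(A)$ be the deviance of fold $l$ at $B^*+A/\sqrt n$, minus its deviance at $B^*$. It is convex. By (D) and Taylor's formula,
\[
D_l(A)=K^{-1}\{\|A\|^2-2\langle G_{l,n},A\rangle\}+o(1),
\]
with a nonrandom remainder that is uniform on bounded sets. By the Lindeberg theorem, the $G_{l,n}$ converge in law to independent centered Gaussians $G_l$ with covariance $K$ times the identity. Skorokhod's representation lets us assume almost sure convergence. Realize $G$ as $K^{-1}\sum_lG_l$. It is independent of the differences $\Delta_l=G_l-G$.

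For closed sets, write $\mathcal C_n\to\mathcal C$ if all accumulation points of sequences $A_n\in\mathcal C_n$ lie in $\mathcal C$, and each point of $\mathcal C$ is the limit of such a sequence. Suppose convex functions $f_n$ converge locally uniformly to a quadratic $f$ with positive definite Hessian. By convexity, $f_n(A_n)\to\infty$ whenever $\|A_n\|\to\infty$. Hence, if $\mathcal C_n\to\mathcal C\neq\emptyset$, minimizers of $f_n$ on $\mathcal C_n$ eventually exist, stay bounded, and accumulate only at minimizers of $f$ on $\mathcal C$.

\emph{The fit on the whole sample.} Choose orthonormal bases in which $B^{*\circ}=\mathrm{diag}(D,0)$ with $D$ invertible, and split $A^\circ$ into the corresponding blocks. For bounded $A$ and large $n$, the condition $\rank(B^{*\circ}+A^\circ/\sqrt n)\le r^*+s$ says that
\begin{equation}\label{schur}
A_{22}-n^{-1/2}A_{21}(D+n^{-1/2}A_{11})^{-1}A_{12}
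\end{equation}
has rank at most $s$. These constraint sets therefore converge to $\mathcal C_s=\{A:\rank(A_{22})\le s\}$.

Almost every point has a unique nearest point in a given closed set. Let $\hat A$ be the point of $\mathcal C_s$ nearest to $G$. Then $\sqrt n(\hat B_{r^*+s}-B^*)\to\hat A$. The block $\hat A_{22}$ has rank exactly $s$ almost surely. Otherwise any rank one matrix could be added to it, which would force $\hat A=G$, whereas $G_{22}$ has full rank.

The space $\hat U_{r^*+s}$ is spanned by the first $r^*$ columns of the slope estimate and by the columns of \eqref{schur}, padded with zeros. It thus converges to $U_s=\R^{r^*}\oplus\mathrm{col}(\hat A_{22})$. Minimizing over the coordinates other than $A_{22}$ gives
\[
\|G-\hat A\|^2=\min_{\rank(M)\le s}\|N-M\|_\Omega^2.
\]
This proves the assertion on the training deviance. Since $\mathcal C_s$ is a cone, $\|\hat A\|^2=\|G\|^2-\|G-\hat A\|^2$, which gives Remark (ii).

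\emph{The refits.} Let $\mathcal S_s$ be the space of matrices whose slope columns lie in $U_s$, and let $P_s$ be the orthogonal projection on it. We have $\dim\mathcal S_s=m(r^*+s+1)$ and $\mathcal S_0\subset\mathcal S_s$. Since $\hat A+\mathcal S_s\subset\mathcal C_s$, optimality gives $P_s(G-\hat A)=0$.

The constraint set of each refit converges to $\hat A+\mathcal S_s$. The limiting training criterion without fold $l$ is centered at $G-\Delta_l/(K-1)$. So the refit converges to $\hat A+d_l$, where $d_l=-P_s\Delta_l/(K-1)$. Its limiting deviance on fold $l$ exceeds that of $\hat A$ by
\[
K^{-1}\{\|d_l\|^2-2\langle G_l-\hat A,d_l\rangle\}=\frac{2K-1}{K(K-1)^2}\|P_s\Delta_l\|^2 .
\]
Sum over $l$ and subtract the case $s=0$. This gives the stated limit, with
\begin{equation}\label{xi}
\xi_s=\frac1{K(K-1)}\sum_l\|(P_s-P_0)\Delta_l\|^2 .
\end{equation}
The projection $P_s-P_0$ has rank $ms$ and depends only on $G$, so $\xi_s$ has the stated conditional law.

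If $r<r^*$, every refit has slope rank below $r^*$. Its local parameter has norm at least a constant times $\sqrt n$, and therefore each $D_l$ tends to infinity there. \qed

\medskip
We record two consequences for later use. Put
\[
F(s)=c_K\xi_s+\tau s-\Lambda_s.
\]
By the portmanteau theorem, $\liminf_n\PP(\hat r-r^*\in J)$ is at least the probability that all minimizers of $F$ lie in $J$. It therefore suffices to study $F$. Also, the $\chi^2$ tail bound and a union bound over $s$ give, uniformly over models satisfying \eqref{regime},
\begin{equation}\label{conc}
\max_{s\ge1}\left|\frac{c_K\xi_s+\tau s}{sm}-(c_K+t)\right|\to0\quad\text{in probability.}
\end{equation}

\section{Proof of Theorem \ref{homog}}\label{Ahomog}

Homogeneity makes $\Omega$ a Kronecker product. Thus $N=C_1ZC_2$, with $C_1,C_2$ invertible and $Z$ standard Gaussian. By the Eckart--Young theorem, $\Lambda_s=\ell_1+\dots+\ell_s$, where $\ell_1\ge\ell_2\ge\cdots$ are the squared singular values of $Z$. Moreover the spaces $U_s$ are nested. By \eqref{xi}, each $(K-1)(\xi_s-\xi_{s-1})$ is then $\chi^2_{(K-1)m}$. A union bound gives
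\[
\frac{F(s)-F(s-1)}m=c_K+t-\frac{\ell_s}m+o_P(1)
\]
uniformly in $s$. For each $\epsilon>0$, with probability tending to one, every minimizer of $F$ therefore lies between the two numbers $\#\{s:\ell_s/m>c_K+t\pm\epsilon\}$. The second claim follows from the Marchenko--Pastur theorem, as $\mu_\gamma$ has no atoms. The other two follow from the convergence of the extreme $\ell_s/m$ to $(1\pm\sqrt\gamma)^2$ (Bai and Silverstein 2010). \qed

\section{Proof of Theorem \ref{highdim}}\label{Ahigh}

Let $H$ project on the column space of $X$. At rank $r$, the features span the same space as the first $r$ left singular vectors of $HY$. Collect these vectors in $Q$. Put $\hat E=(I-QQ^T)Y$ and $\RSS_r=\|\hat E\|_F^2$, so that $\RSS_{r-1}-\RSS_r=\sigma_r^2(HY)$.

The matrix $HE$ has the singular values of a $q\times m$ standard Gaussian matrix. Any fixed number of the largest ones are $(1+o_P(1))(\sqrt q+\sqrt m)$. For $q/m$ bounded away from $0$ and $\infty$ this follows from the results just cited. For $q/m\to0$ or $\infty$ it follows from the bounds $|\sqrt q\pm\sqrt m|+O_P(1)$ on the extreme singular values (Davidson and Szarek 2001). Since $HY-HE$ has rank $r^*$, Weyl's inequalities give
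\begin{equation}\label{edge}
\sigma_r^2(HY)=(1+o_P(1))(\sqrt q+\sqrt m)^2,\qquad r^*<r\le\bar r .
\end{equation}
They also give $\sigma_{r^*}^2(HY)/(q+m+\tau)\to\infty$ if $r^*\ge1$, and $\|\hat E\|_2\le2\|E\|_2$ for $r\ge r^*$. As $\hat E-E$ has bounded rank, for $r\ge r^*$ we obtain
\begin{equation}\label{flat}
\RSS_r=(1+o_P(1))nm,\qquad \|\hat E\|_2^2=o_P(\RSS_r).
\end{equation}

Let $\Pi_l$ project on the coordinates of fold $l$. Put $S_l=Q^T\Pi_lQ$ and $T_l=Q^T\Pi_l\hat E$. The held-out residual is $\Pi_l\{\hat E+Q(I-S_l)^{-1}T_l\}$. Hence
\begin{equation}\label{cvid}
\CV(r)=\RSS_r+\sum_l\tr\left[T_l^T\{2(I-S_l)^{-1}+S_l(I-S_l)^{-2}\}T_l\right]\ \ge\ \RSS_r .
\end{equation}

The law of $(X,Y)$ is invariant under left multiplication by an orthogonal matrix $O$. This operation sends $(Q,\hat E)$ to $(OQ,O\hat E)$. We may therefore replace $\Pi_l$ by $O^T\Pi_lO$, with $O$ Haar distributed and independent of the data. For a column $z$ of $Q$, we then have
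\[
\Pi_lz=hz+\sqrt{h(1-h)}\,\zeta,
\]
where $h\to1/K$ in probability and $\zeta$ is uniform on the unit sphere of $z^\perp$. It follows that $S_l\to I/K$. Write $\zeta$ as a normalized Gaussian vector. Since $\hat E^Tz=0$, Chebyshev's inequality and \eqref{flat} give $\|\hat E^T\zeta\|^2=(1+o_P(1))m$. Thus
\[
\|T_l\|_F^2=(1+o_P(1))\,rm(K-1)/K^2.
\]
The matrix in braces in \eqref{cvid} tends to $K(2K-1)(K-1)^{-2}I$. Consequently
\[
\CV(r)=\RSS_r+c_Krm+o_P(m),\qquad r^*\le r\le\bar r .
\]
By \eqref{edge}, the corrected criterion is increasing on this range if $\varrho<1$ and decreasing if $\varrho>1$, with probability tending to one. The inequality in \eqref{cvid} and the signal condition exclude $r<r^*$. \qed

\section{Proof of Theorem \ref{lpp}}\label{Alpp}

\emph{Removing the true feature.} Use the cell parameters $\theta_{jk}$ as coordinates. Then $G$ has independent entries $\varepsilon_{jk}$. For both families, their variances are
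\[
(p+1)/b''(-\omega jk)=(1+o(1))(p+1)\rho^{2jk},\qquad \rho=e^{\omega/2}.
\]
Take $e_j-(j-1)e_2$, $3\le j\le p+1$, as the columns of $L$, and $e_k-ke_1$, $2\le k\le m$, as the columns of $R$. With $\tilde\varepsilon_{jk}=\varepsilon_{jk}-k\varepsilon_{j1}$, this gives
\[
N_{jk}=\tilde\varepsilon_{jk}-(j-1)\tilde\varepsilon_{2k}+(j-2)\tilde\varepsilon_{1k}.
\]
Apart from $\varepsilon_{jk}$, only terms $\varepsilon_{j'k'}$ with $j'k'<jk$ occur, and their coefficients do not depend on $\omega$. Hence the array $(p+1)^{-1/2}\rho^{-jk}N_{jk}$ has covariance $\Omega_\rho\to I$. Put
\[
\mathcal V_{s,\rho}=\{W:\rank([\rho^{jk}W_{jk}])\le s\}.
\]
With one standard Gaussian array $Z$, we can realize all the statistics as
\begin{equation}\label{maxrep}
\Lambda_s=\max\{\langle Z,W\rangle^2:\ W\in\Omega_\rho^{-1/2}\mathcal V_{s,\rho},\ \|W\|_F=1\}.
\end{equation}
Let $\mathcal V_s$ be the set of arrays supported on a union of $s$ staircases. We show that $\mathcal V_{s,\rho}\to\mathcal V_s$ in the sense of Appendix \ref{Alimit}. Then \eqref{maxrep} converges to $\Gamma_s$ for every $Z$.

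\emph{Accumulation points lie in $\mathcal V_s$.} Take rows $j_0<\dots<j_s$ and columns $k_0<\dots<k_s$, and expand the corresponding vanishing minor of $[\rho^{jk}W_{jk}]$. By the rearrangement inequality, the diagonal term carries a strictly higher power of $\rho$ than any other term. An accumulation point therefore satisfies $\prod_iW_{j_ik_i}=0$.

So its support contains no $s+1$ cells that increase strictly in both coordinates. Label each cell of the support by the length of the longest such sequence in the support that ends there. There are at most $s$ labels. Cells with the same label contain no strictly increasing pair, and thus lie on one staircase.

\emph{Every point of $\mathcal V_s$ is a limit.} Rank is subadditive and the set of limits is closed. It is therefore enough to treat an array $W$ whose support is exactly one staircase $\pi$.

The cells of $\pi$ form a spanning tree of the bipartite graph of rows and columns. We can thus solve $a_jb_k=W_{jk}$ and $\phi_j+\psi_k=jk$ for $(j,k)\in\pi$. With $h_{jk}=jk-\phi_j-\psi_k$, the array
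\begin{equation}\label{graph}
W^{(\rho)}_{jk}=a_jb_k\rho^{-h_{jk}}
\end{equation}
belongs to $\mathcal V_{1,\rho}$ and agrees with $W$ on $\pi$.

Let $k_j$ be the column in which $\pi$ passes from row $j$ to row $j+1$. Then $\phi_{j+1}-\phi_j=k_j$, so $h_{j+1,k}-h_{jk}=k-k_j$. The sequence $k_j$ is nonincreasing. Going down column $k$, therefore, $h$ strictly decreases until it reaches $\pi$, vanishes on $\pi$, and strictly increases afterwards. Hence $h>0$ off $\pi$, and $W^{(\rho)}\to W$. \qed

\section{Proof of Theorem \ref{lower}}\label{Alower}

We use one known result and one comparison.

\begin{lemma}[Johansson 2000, Theorem 1.1]\label{joh}
Give the cells of a $\lfloor\gamma m\rfloor\times m$ array independent weights $J$ with $\PP(J\ge j)=\vartheta^j$, $j=0,1,\dots$, where $0<\vartheta<1$. The expected maximal weight of a staircase, divided by $m$, tends to
\[
\frac{\vartheta(1+\gamma)+2\sqrt{\vartheta\gamma}}{1-\vartheta}.
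\]
\end{lemma}
The result is stated there for $\gamma\ge1$, and transposition gives the other case.

\begin{lemma}\label{cx}
Let $\vartheta=1/4$ and $V=\frac38+\frac{15}8J$. Then $\E f(V)\le\E f(\chi_1^2)$ for every convex $f$.
\end{lemma}

\begin{proof}
Both variables have mean one. Let $T_X(w)$ be the integral of the quantile function of $X$ over $[1-w,1]$. It suffices to prove $T_V\le T_{\chi_1^2}$ (Shaked and Shanthikumar 2007, Theorem 3.A.5). The right side is concave, and the left side is linear between consecutive points $4^{-j}$. We need only check these points, where $4^jT_V(4^{-j})=1+15j/8$.

Let $Q(y)$ be the quantile of $\chi_1^2$ at level $1-e^{-y}$. It is convex, because $\chi_1^2$ has a decreasing hazard rate. With $\mathcal E$ standard exponential, the function
\[
h(y)=e^yT_{\chi_1^2}(e^{-y})-1=\E Q(y+\mathcal E)-1
\]
is convex and vanishes at zero. Thus $h(j\log4)\ge jh(\log4)$.

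Let $\varphi$ be the normal density, and let $z\in(1,1.16)$ be the normal quantile at level $7/8$. Since $z\varphi(z)$ decreases for $z>1$,
\[
h(\log4)=\E(Z^2\mid|Z|>z)-1=8z\varphi(z)\ge8(1.16)\varphi(1.16)>1.88>15/8 .\qedhere
\]
\end{proof}

The maximal weight of a staircase is convex in each cell weight. Replace the $\chi_1^2$ weights one at a time by copies of $V$. Every staircase has $p'+m'-1$ cells, so the two lemmas give
\[
g(\gamma)\ge\tfrac38(1+\gamma)+\tfrac{15}8\left\{\tfrac13(1+\gamma)+\tfrac43\sqrt\gamma\right\}=1+\gamma+\tfrac52\sqrt\gamma .
\]
This is \eqref{gbound}.

In the coupling \eqref{maxrep}, take $\omega(m)$ so large that $\max_s|\Lambda_s-\Gamma_s|\le1$ with probability at least $1-1/m$. The variable $\sqrt{\Gamma_1}$ is a $1$-Lipschitz function of $Z$, so Gaussian concentration gives $\Gamma_1/m\to g(\gamma)$ in probability. Also $\Gamma_s\le s\Gamma_1$. If $g(\gamma)<c_K+t$, then \eqref{conc} shows that $F(s)>0=F(0)$ for all $s\ge1$, with probability tending to one.

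Now suppose $g(\gamma)>c_K+t+4\epsilon$ for some $\epsilon>0$. Fix integers $p_0,m_0$ with $p_0/m_0<\gamma$ and
\[
e_0:=\E\Gamma_1(p_0,m_0)>m_0(c_K+t+3\epsilon).
\]
For large $m$, the array contains an $M\times M$ grid of blocks of size $p_0\times m_0$, where $M=\lfloor m'/m_0\rfloor$. The optimal staircases of the blocks on one antidiagonal lie on a single staircase of the whole array.

Let $s_0=\lfloor\delta_0M\rfloor$ for a small fixed $\delta_0>0$. There are $s_0$ antidiagonals with at least $M-s_0$ blocks each. The blocks are independent, so by the law of large numbers
\[
\Gamma_{s_0}\ge s_0(M-s_0)(e_0-o_P(1))\ge s_0m(c_K+t+2\epsilon)
\]
with probability tending to one. Then $F(s_0)\le-\epsilon s_0m$ by \eqref{conc}. On the other hand, $F(s)\ge-\Lambda_s\ge-sm(g(\gamma)+1)$ for all $s$. Every minimizer of $F$ is therefore at least $\epsilon s_0/(g(\gamma)+1)$, which has order $m$. \qed

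\section{Proof of Theorem \ref{upper}}\label{Aupper}

We pass to complex matrices, where volume does not depend on the inner product. The Jacobian estimate below is the classical one for tubes about minimal submanifolds (Gray 2004). Beltr\'an and Pardo (2007) give related tube bounds in terms of degree.

Let $V$ be the cone of complex $p'\times m'$ matrices of rank at most $s$. It has complex dimension $d=s(p'+m'-s)$. We use two known facts.
\begin{enumerate}
\item The degree $\mathsf D$ of $V$ is the number of plane partitions in an $s\times(p'-s)\times(m'-s)$ box, or equivalently of the corresponding families of nonintersecting paths (Herzog and Trung 1992). Counting the $s$ layers separately gives
\[
\mathsf D\le\binom{p'+m'-2s}{p'-s}^s\le\binom{p+m}p^s .
\]
\item For any Hermitian inner product, the $2d$-dimensional volume of $V$ within a ball centered at zero is $\mathsf D$ times the volume of a ball of the same radius in $\mathbb C^d$. This is Wirtinger's formula (Mumford 1976, Chapter 5).
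\end{enumerate}

\begin{lemma}\label{complex}
Fix a Hermitian inner product. Let $W$ be standard Gaussian in the underlying real Euclidean space, and let $\hat M$ be its nearest point in $V$. For every measurable $f\ge0$,
\[
\E f(\|\hat M\|^2)\le\mathsf D\,\E f(\chi^2_{2d}).
\]
\end{lemma}

\begin{proof}
As in Appendix \ref{Alimit}, $\hat M$ almost surely has rank exactly $s$. Such matrices form a complex manifold $V^\circ$. Write $W=\hat M+\nu$, with $\nu$ normal to $V^\circ$ at $\hat M$. Since $V$ is a cone, $\|W\|^2=\|\hat M\|^2+\|\nu\|^2$.

Let $S_\nu$ be the shape operator in direction $\nu$. The map $(M,\nu)\mapsto M+\nu$ on the normal bundle has Jacobian $|\det(I-S_\nu)|$. At a nearest point, the second order condition gives $I-S_\nu\succeq0$. Complex submanifolds are minimal, so $\tr S_\nu=0$. The arithmetic--geometric mean inequality now bounds the Jacobian by one at all such pairs.

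Apply the area formula to these pairs, and then enlarge the integral over $\nu$ to the whole normal space. We obtain
\[
\E f(\|\hat M\|^2)\le\int_{V^\circ}f(\|M\|^2)(2\pi)^{-d}e^{-\|M\|^2/2}\rd\vol(M).
\]
By the second fact, the right side equals $\mathsf D\,\E f(\chi^2_{2d})$.
\end{proof}

Complexify the inner product of $\|\cdot\|_\Omega$, and take $W=N+\mathrm iN'$ with $N'$ an independent copy of $N$. Let $\mathcal S$ be the space of real matrices whose columns lie in the column space of the minimizer in \eqref{Lam}. It depends only on $N$ and has dimension $sm'$. The projection of $N$ on it has squared norm $\Lambda_s$. Its complexification lies in $V$, so
\[
\|\hat M\|^2\ge\Lambda_s+\|P_{\mathcal S}N'\|_\Omega^2 .
\]
The last term is $\chi^2_{sm'}$ and is independent of $N$. Lemma \ref{complex} with $f(x)=e^{ux}$ yields
\[
\E e^{u\Lambda_s}\le\mathsf D(1-2u)^{-d+sm'/2}.
\]
Since $d-sm'/2\le s(p+m/2)$, this proves \eqref{mgf}.

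Suppose $\bar g(\gamma)<c_K+t-2\epsilon$ with $\epsilon>0$. By Stirling's formula and Markov's inequality, there is a $u>0$ such that, for large $m$ and all $s\ge1$,
\[
\PP\{\Lambda_s>sm(c_K+t-\epsilon)\}\le e^{-u\epsilon sm}.
\]
Summing over $s$ and using \eqref{conc} proves consistency.

For the num'erical claims, note that for every $w\in(0,1)$,
\[
(1+\gamma)\log(1+\gamma)-\gamma\log\gamma\le-\gamma\log w-\log(1-w).
\]
With $u=1/3$, the choices $w=1/10$ and $w=1/6$ give
\[
\bar g(\gamma)\le1.97+10.3\gamma,\qquad \bar g(\gamma)\le2.2+8.7\gamma .
\]
With $u=1/4$ in the definition, $\bar g(1/25)<2.18$. The claims follow because $\bar g$ is increasing, $c_K>2$ for all $K$, and $c_K\ge9/4$ for $K\le5$. \qed

\section{Proof of Theorem \ref{tail}}\label{Atail}

Work with the inner product of $\|\cdot\|_\Omega$, and put $d=p'+m'-1$. The real rank one matrices of unit norm form a compact smooth manifold $\mathcal M$ without boundary, of dimension $d-1$. We have $\sqrt{\Lambda_1}=\max_{M\in\mathcal M}\langle N,M\rangle$. For such a manifold, the leading term of the tube formula (Kuriki and Takemura 2001) states that
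\[
\PP(\Lambda_1>x)\sim v\,\PP(\chi^2_d>x),\qquad v=\vol(\mathcal M)/\vol(S^{d-1}).
\]

By the Crofton formula (see Edelman and Kostlan 1995), $v$ is the expected number of pairs $\pm M\in\mathcal M$ in a uniformly random linear subspace of codimension $d-1$. Almost surely this number is at most the degree of the complex rank one cone. That degree is $\binom{p'+m'-2}{p'-1}$, which is also the number of staircases.

For the example, polar coordinates give
\[
v=\int(2\pi)^{-d/2}e^{-\|W\|_F^2/2}\rd\vol(W),
\]
where the integral is over $\Omega_\rho^{-1/2}\mathcal V_{1,\rho}$. For each staircase $\pi$, choose a compact set $\mathcal K_\pi\subset(\R\setminus\{0\})^\pi$ of Gaussian measure at least $1-\epsilon$. Formula \eqref{graph} defines a smooth graph over $\mathcal K_\pi$ inside $\mathcal V_{1,\rho}$, and this graph converges uniformly to $\mathcal K_\pi$.

The sets $\mathcal K_\pi$ are disjoint and compact, so the graphs are disjoint for large $\rho$. The area element of a graph is at least that of its base, and $\Omega_\rho\to I$. Each staircase therefore contributes at least $1-\epsilon$ to $\liminf v$. Letting $\epsilon\to0$ completes the proof. \qed

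\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. \emph{Ann. Statist.} 46, 1050--1076.
\item Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Beltr\'an, C. and Pardo, L. M. (2007). Estimates on the distribution of the condition number of singular matrices. \emph{Found. Comput. Math.} 7, 87--134.
\item van den Berg, J. and Kesten, H. (1993). Inequalities for the time constant in first-passage percolation. \emph{Ann. Appl. Probab.} 3, 56--80.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
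\item Chandak, R. and Yun, H. (2026). Cross-subspace alignment and dimension selection: asymptotic geometry and phase transitions. arXiv:2611.35181.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\item Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. \emph{J. Econometrics} 76, 223--250.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.
\item Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32, 1--37.
\item Goodman, L. A. (1979). Simple models for the analysis of association in cross-classifications having ordered categories. \emph{J. Amer. Statist. Assoc.} 74, 537--552.
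\item Gray, A. (2004). \emph{Tubes}, 2nd ed. Birkh\"auser.
\item Haberman, S. J. (1981). Tests for independence in two-way contingency tables based on canonical correlation and on linear-by-linear interaction. \emph{Ann. Statist.} 9, 1178--1186.
\item Herzog, J. and Trung, N. V. (1992). Gr\"obner bases and multiplicity of determinantal and Pfaffian ideals. \emph{Adv. Math.} 96, 1--37.
\item Johansson, K. (2000). Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209, 437--476.
\item Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. \emph{Ann. Statist.} 29, 328--371.
\item Martin, J. B. (2004). Limiting shape for directed percolation models. \emph{Ann. Probab.} 32, 2908--2937.
\item Mumford, D. (1976). \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer.
\item Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
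\item She, Y. (2013). Reduced rank vector generalized linear models for feature extraction. \emph{Stat. Interface} 6, 197--209. arXiv:1007.3098.
\item She, Y. and Tran, H. (2019). On cross-validation for sparse reduced rank regression. \emph{J. R. Stat. Soc. B} 81, 145--161.
\item Sturmfels, B. (1990). Gr\"obner bases and Stanley decompositions of determinantal rings. \emph{Math. Z.} 205, 137--144.
\item Zhang, P. (1993). Model selection via multifold cross validation. \emph{Ann. Statist.} 21, 299--313.
\end{list}

\end{document}
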